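# More Cuts, Sharper Thresholds

Claude

*Autonomous unpublished manuscript*

### Fixed-palette coloring and unweighted independent set in the CONGEST model

**Abstract.** We study how the round complexity of coloring and of maximum independent set in the CONGEST model depends on the quality of the approximation. Algorithms may be randomized, and local computation is unrestricted.

Fix an integer $\alpha\ge1$ and $0<\varepsilon<1$. For every sufficiently large constant $q$, coloring a $q$-colorable network with $c$ colors, where $\alpha(q-1)+1\le c\le(\alpha+1-\varepsilon)q$, has complexity $n^{1+1/(2^\alpha-1)\pm o(1)}$. Coloring problems with constantly many colors therefore form an infinite hierarchy, with exponents $2,\,4/3,\,8/7,\dots$. Some condition on $q$ is necessary, because $q^2$ colors can always be reached in $\tilde O(n)$ rounds.

Unweighted maximum independent set has a single jump instead. Every constant ratio below $2$ requires $\tilde\Omega(n^2)$ rounds, whereas ratio $2+\varepsilon$ can be achieved in $\tilde O(n/\varepsilon)$ rounds. Apart from the ratio exactly $2$, this determines which constant ratios are achievable in near-linear time, as recently asked by Censor-Hillel.

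## 1 Introduction

How much time does a network with limited bandwidth save by accepting an approximate solution? We ask this in the CONGEST model, where $n$ nodes proceed in lockstep and each edge carries $O(\log n)$ bits per round. Any graph problem can be solved in $O(n^2)$ rounds by collecting the graph at one node.

Abboud, Censor-Hillel, Khoury and Paz [1] proved that this is nearly optimal for minimum vertex cover, for maximum independent set, and for approximating the chromatic number $\chi$ within a ratio below $4/3$. They embed $\Theta(n^2)$ bits of a set-disjointness instance in a graph with a cut of $O(\log n)$ edges. They expected their coloring bound to extend to larger ratios, and they closed with two questions. What are the exact trade-offs between approximation and time? Do natural problems populate the range between linear and quadratic time, perhaps in a hierarchy?

For coloring, their method meets two obstacles at ratio $2$.

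The first is that it uses only one cut. If that cut has $b$ edges, the players can publish the subgraph induced by its endpoints, color it with $\chi$ colors, and color their remaining nodes with $\chi$ other colors. With any number of players, the resulting lower bound is at most $\tilde O(\min\{b,n^2/b\})\le\tilde O(n)$.

The second is that each input bit controls only a few edges. Suppose that deleting either of two node-disjoint edge sets makes a graph $q$-colorable. Then the graph is $2q$-colorable: use the second coloring on the nodes of the first set, and the first coloring elsewhere.

We handle the first obstacle with graphs that have several cuts of different sizes, each hiding its own communication problem. We handle the second with a gadget, the *selector*, that spreads every input bit over the whole construction. On the algorithmic side, we show that after removing few edges, each remaining piece of a network can be learned quickly by one node.

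### 1.1 Contributions

Our algorithms are randomized, succeed with high probability, and use unrestricted local computation. Our lower bounds hold for success probability $2/3$, on unweighted networks of diameter at most $4$. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors, which may depend on the constants in a statement.

#### 1.1.1 Graph Coloring

For an integer $\alpha\ge1$, let
$$\gamma_\alpha=1+\frac1{2^\alpha-1}.$$

**Theorem 1.** *For every integer $\alpha\ge1$ and every $0<\varepsilon<1$ there is a $q_0$ with the following property. For every constant $q\ge q_0$, coloring $q$-colorable networks with at most $(\alpha+1-\varepsilon)q$ colors requires $n^{\gamma_\alpha-o(1)}$ rounds.*

**Theorem 2.** *For every constant integer $\alpha\ge1$, a network can be colored with $\alpha(\chi-1)+1$ colors in $\tilde O(n^{\gamma_\alpha})$ rounds. It can be colored with $\chi^2$ colors in $\tilde O(n)$ rounds.*

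For $q\ge q_0$, the bounds match whenever the number of colors lies between $\alpha(q-1)+1$ and $(\alpha+1-\varepsilon)q$. This gives a hierarchy of the kind sought in [1]. It consists of promise problems whose outputs have constant size and can be checked in one round.

Taking $\alpha=\lfloor\rho\rfloor$ shows that, for every constant $\rho\ge1$, coloring with at most $\rho\chi$ colors has complexity $n^{\gamma_{\lfloor\rho\rfloor}\pm o(1)}$. The expectation of [1] is thus correct, up to $n^{o(1)}$ factors, precisely for $\rho<2$.

#### 1.1.2 Maximum Independent Set

A $\rho$-approximation is an independent set of size at least $\mathrm{OPT}/\rho$. Near-quadratic lower bounds were known for $\rho<8/7$ [4] and then for $\rho<4/3$ [12], and a near-linear one for $\rho<2$ [12]. Censor-Hillel [7] asked for the best ratio achievable in near-linear time. The threshold is $2$, and the complexity falls there from near-quadratic to near-linear.

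**Theorem 3.** *For every $0<\varepsilon\le1$, a $(2+\varepsilon)$-approximation of unweighted maximum independent set can be computed in $\tilde O(n/\varepsilon)$ rounds.*

**Theorem 4.** *Let $\rho\ge1$ be a constant. Computing a $\rho$-approximation of unweighted maximum independent set requires $\tilde\Omega(n^2)$ rounds if $\rho<2$, and $n^{1-o(1)}$ rounds in any case.*

#### 1.1.3 Minimum Vertex Cover

Censor-Hillel [7, Theorem 1] computes a $(1+\varepsilon)$-approximate vertex cover in $O(n\log n/\varepsilon)$ rounds, for any $0<\varepsilon\le1$. This gives additive error $n^\beta$ in $\tilde O(n^{2-\beta})$ rounds. Our construction shows that this exponent is optimal.

**Theorem 5.** *For every constant $0\le\beta<1$, computing a vertex cover of size at most $\mathrm{OPT}+n^\beta$ requires $n^{2-\beta-o(1)}$ rounds.*

**Roadmap.** Section 2 sets up the reduction with several cuts and states the results we use. Section 3 builds selectors. Sections 4 and 5 derive the lower bounds, and Section 6 gives the algorithms.

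### 1.2 Additional Related Work

**Approximate coloring.** In the LOCAL model, Coiteux-Roy et al. [9] showed that $c$-coloring $q$-colorable graphs takes $\tilde\Theta(n^{1/\alpha})$ rounds, where $\alpha=\lfloor(c-1)/(q-1)\rfloor$. Our way of saving one color per level is a variant of their hiding trick.

**Lower bounds.** Super-linear lower bounds are also known for subgraph detection [16]. Multi-party promise disjointness was brought to CONGEST by Efron, Grossman and Khoury [12], who compare codewords across the cut, following [4]. Our construction builds on theirs. Representing its items by edge-disjoint cliques goes back to [17]. Our second selector combines proofs of proximity with the sphere construction of Behrend [5], in the spirit of the induced matchings of [3]. The passage from constraints to graphs follows [13] for independent sets, and draws on [11, 14] for colorings.

**Partitioning and gathering.** Our algorithms follow the plan of [7]: split the network into weak expanders, and gather each at a node of maximum degree. There, the edges between parts have a small vertex cover but may be numerous. We need few such *edges*, so we implement both steps differently. We partition using sparsifiers, as is done for streams in [15], and we gather using the random coding argument of [2].

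## 2 Preliminaries

### 2.1 Computational Model

The network $G=(V,E)$ is connected and has identifiers in $[n]=\{1,\dots,n\}$. Each node knows $n$ and its neighbors, and must output its own part of the solution. A $c$-coloring uses the colors $[c]$. Any $k$ messages can be made known to all nodes in $O(n+k)$ rounds, by pipelining on a spanning tree. Logarithms are in base $2$.

We use the distributed sparsifier of Koutis [18, Theorem 5]. For any subgraph of the network and any $0<\delta<1$, it finds in $\tilde O(1/\delta^2)$ rounds a reweighted subgraph that, with high probability, preserves every cut within a factor $1\pm\delta$. Its expected number of edges is $\tilde O(n/\delta^2)$. Keeping the smallest of $O(\log n)$ runs gives this size with high probability.

### 2.2 Communication Complexity

In *promise disjointness*, $t$ players hold subsets of a universe of size $K$ and write on a shared blackboard. In a *no-instance* the sets are pairwise disjoint. In a *yes-instance* they share one element and are otherwise pairwise disjoint. For constant $t$, distinguishing the two with error $1/3$ requires $\Omega(K)$ bits, even with public randomness [8].

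### 2.3 Lower Bound Graphs

Fix constants $\alpha\ge1$ and $t\ge2$. An *input* $x$ consists of $\alpha$ instances of promise disjointness. The $i$-th is $(x^i_1,\dots,x^i_t)$, over a universe of size $K_i$. The input is *all-yes* or *all-no* if all its instances are of that kind.

**Definition 1 (Multi-cut family).** A multi-cut family consists of connected graphs $G_x$ on a common set of $n$ nodes, partitioned into *sites* $p\in[t]^\alpha$, such that:

1. the edges inside site $p$ depend only on $x^1_{p_1},\dots,x^\alpha_{p_\alpha}$;
2. the edges between sites do not depend on $x$.

We write $b_i$ for the number of edges between sites that differ in coordinate $i$.

**Theorem 6.** *Suppose that after $T$ rounds on a multi-cut family, a designated node accepts with probability at least $2/3$ on all-yes inputs and at most $1/3$ on all-no inputs. Then*
$$T=\Omega\Big(\min_i\frac{K_i}{b_i\log n}\Big).$$

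*Proof.* We first claim that for each $i$ there are a distribution on yes-instances and a distribution on no-instances with the following property. For every protocol of cost at most $c_0K_i$, the probability of accepting the first exceeds that of accepting the second by at most $1/(4\alpha)$. Here $c_0>0$ is a small constant.

Consider the game in which one side picks a deterministic protocol $\Pi$ of that cost, and the other picks a yes-instance $y$ and a no-instance $y'$. The payoff is $\Pi(y)-\Pi(y')$. If the claim fails, the minimax theorem gives a public-coin protocol whose acceptance probability on every yes-instance exceeds that on every no-instance by $1/(4\alpha)$. Repeating it $O(\alpha^2)$ times solves promise disjointness, which is impossible for small $c_0$.

Now draw the $\alpha$ instances independently from the no-distributions, and switch them one at a time to the yes-distributions. Some switch, say the $i$-th, raises the acceptance probability by at least $1/(3\alpha)$.

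Given the $i$-th instance, the players draw the others with public coins. Player $a$ then knows, and simulates, all sites with $p_i=a$. The simulation writes $O(Tb_i\log n)$ bits, and this must exceed $c_0K_i$. ∎

**Hubs.** In every construction we add to each site a *hub* adjacent to all its nodes, and join the hubs in a star. Any nodes needed to reach size exactly $n$ are attached to the central hub. This adds $O(1)$ to each $b_i$ and makes the diameter at most $4$. Hence the validity and value of a solution can be reported to one node in $O(1)$ rounds.

### 2.4 Codes and Local Tests

We use two results as black boxes.

**Codes [20].** There is a constant $\delta_0>0$ such that, for every large $\ell$, there is a binary code of length $\ell$ with $\Omega(\ell)$ message bits, relative distance at least $\delta_0$, and an encoding circuit of size $O(\ell)$.

**Short proofs of proximity ([10], building on [6]).** There is a constant $\rho_0>0$ such that every satisfiable Boolean circuit of size $S$, counting its inputs, has a list of $S\,\mathrm{polylog}\,S$ constraints with the following properties. Each reads $O(1)$ bits of the input and of an auxiliary string. Every accepted input has an auxiliary string satisfying all constraints. An input at relative Hamming distance $d$ from the accepted inputs violates at least a $\rho_0d$ fraction of them, for every auxiliary string.

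**Lemma 1.** *Let $Y$ be a finite set, $M\ge|Y|$, and $0<\eta,\theta<1$. There are $M$ subsets of $Y$, each of size at most $\lceil2/(\eta\theta)\rceil$, such that any $\eta M$ or more of them cover all but a $\theta$ fraction of $Y$.*

*Proof.* Form each subset from $\lceil2/(\eta\theta)\rceil$ independent uniform elements. A fixed collection of at least $\eta M$ subsets avoids a fixed set of more than $\theta|Y|$ elements with probability at most $e^{-2M}$. There are at most $4^M$ such pairs. ∎

**Lemma 2.** *Fix a constant $0<\eta<1$. For a satisfiable circuit of size $S$ and any $0<\theta<1$, there are $M$ tests, with $S\le M\le S\,\mathrm{polylog}\,S$, each reading $O(1/\theta)$ bits of the input and of an auxiliary string, such that:*

1. *every accepted input passes all tests, with a suitable auxiliary string;*
2. *an input that passes at least $\eta M$ tests, with some auxiliary string, is within relative distance $\theta$ of an accepted input.*

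*Proof.* Group the constraints above using Lemma 1 with parameters $\eta$ and $\rho_0\theta$. Each test checks one group. If $\eta M$ tests pass, then at most a $\rho_0\theta$ fraction of the constraints is violated. ∎

## 3 The Selector Construction

We first build systems of constraints, and turn them into graphs later. A *system* has variables, each with a nonempty set of *labels*. Some pairs of distinct variables are *linked*, and each link specifies which pairs of labels are *compatible*. A *consistent set* is a set of variables, with one label each, that is compatible on all links inside the set. The system is *satisfiable* if some consistent set contains all variables.

Let $N$ be a large size parameter and $m=\Theta(\log^2N)$ a prime. The elements of each universe are written as bit strings of a common length $O(\log N)$. The *fingerprint* $F_\tau$ of an element $\tau$ is the polynomial over $\mathbb F_m$ whose coefficients are its bits. Distinct fingerprints agree on an $o(1)$ fraction of the *positions* $h\in\mathbb F_m$. A *claim* is a pair $(h,\sigma)\in\mathbb F_m^2$, and it is *true for $\tau$* if $F_\tau(h)=\sigma$.

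**Definition 2 (Selector).** An $\eta$-selector has a set $U$ of pairwise linked variables, and each label makes a set of claims. The compatibility relations, and nothing else, depend on a subset $x$ of the universe. For every $x$:

- **(S1)** For each $\tau\in x$, there is a satisfying labeling all of whose claims are true for $\tau$.
- **(S2)** For each consistent set of at least $\eta|U|$ variables, there is a $\tau\in x$ such that, for all but $\eta m$ positions $h$, some label in the set claims $(h,F_\tau(h))$.

### 3.1 A Selector with Few Variables

**Lemma 3.** *For every constant $0<\eta<1$, there is an $\eta$-selector with a universe of size $\Theta(N^2)$, with $O(m)$ variables, and with $\tilde O(N)$ labels per variable.*

*Proof.* The universe consists of the polynomials of degree at most one over a prime field of size $\Theta(N)$. Take sets $Y_1,\dots,Y_m\subseteq\mathbb F_m$ from Lemma 1, with both parameters equal to $\eta$. Let $k=\lfloor1/\eta\rfloor+1$.

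The variables are the pairs $(g,j)\in[k]\times[m]$, and we call $g$ the *group*. A label of $(g,j)$ consists of a field element $a$ and one claim for each position in $Y_j$. Labels in the same group are compatible if their field elements are equal. Labels with elements $a,a'$ in groups $g\ne g'$ determine a unique $\tau$ with $\tau(g)=a$ and $\tau(g')=a'$. They are compatible if $\tau\in x$ and all claims of both are true for $\tau$.

For (S1), use $\tau(g)$ and true claims in group $g$. For (S2), some group contributes at least $\eta m$ variables, all with the same field element. Since $\eta km>m$, the set also contains a variable of another group. The two field elements determine one $\tau\in x$, and all claims made in the first group are true for it. These claims cover all but $\eta m$ positions. ∎

### 3.2 A Selector with Few Labels

In the next selector, a label is too short to name an element of the universe. The input is arranged in rows, and each row is encoded and stored along a large matching of addresses. Short labels suffice for a pair of addresses to recognize that it belongs to the selected row.

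**Lemma 4.** *For all constants $0<\eta<1$ and $0<e\le1$, there is an $\eta$-selector with a universe of size $N^{2e-o(1)}$, with $N^{e\pm o(1)}$ variables, and with $N^{o(1)}$ labels per variable.*

**The fixed construction:** Let $D=\lceil\sqrt{\log N}\rceil$ and $C=\lfloor N^{e/D}\rfloor$. The set of *addresses* is $\Lambda=\{0,\dots,C-1\}^D$, of size $N^{e-o(1)}$. Let $Z$ be a largest subset of $\{0,\dots,\lfloor C/D^2\rfloor\}^D$ whose vectors have a common squared norm, say $R$. Then
$$|Z|\ge\frac{(C/D^2)^D}{DC^2+1}=N^{e-o(1)}.$$
For $z,z'\in Z$ we have $\langle z,z'\rangle=R-\|z-z'\|^2/2$, so
$$\langle z,z'\rangle=R\iff z=z'.\tag{1}$$
For each $z\in Z$, at most a $1/D$ fraction of the addresses $v$ have $v+z\notin\Lambda$.

Let $\mathrm{Enc}:\{0,1\}^\kappa\to\{0,1\}^\Lambda$ be the code of Section 2.4, with $\kappa=\Omega(|\Lambda|)$. The universe is $Z\times[\kappa]$. Assign a position $h(v)\in\mathbb F_m$ to each address, as evenly as possible.

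Given $(z,i)\in Z\times[\kappa]$ and $y\in\{0,1\}^\kappa$, the *record* at address $v$ is
$$\big(\langle v,z\rangle,\ \mathrm{Enc}(y)_v,\ F_{(z,i)}(h(v))\big).$$
It has $\lambda=O(\sqrt{\log N})$ bits. Consider a circuit whose input is a table with one record per address, followed by $(z,i,y)$. It accepts if $(z,i)\in Z\times[\kappa]$, $y_i=1$, and every record is correct. It has size $\tilde O(|\Lambda|)$ and at most $2\lambda|\Lambda|$ input bits.

Put $\theta=\min\{\eta,\delta_0\}/7$. Apply Lemma 2 with parameters $\eta/3$ and $\theta/(2\lambda)$. The resulting $M$ tests are our variables. Give each test $O(1)$ addresses, using Lemma 1 with parameters $\eta/3$ and $\theta$, and let it also read the records at these addresses.

A label of a test is an assignment to the bits it reads that passes the test. There are $2^{O(\lambda)}=N^{o(1)}$ labels. For each of its addresses $v$, the label claims $(h(v),\sigma)$, where $\sigma$ is the third field of that record.

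**Adding the constraints corresponding to $x$:** Let $x_z\in\{0,1\}^\kappa$ be the indicator vector of $\{i:(z,i)\in x\}$. Labels of two distinct tests are compatible if both of the following hold.

- **(a)** They agree on every bit that both read.
- **(b)** Whenever one test has an address $v$, the other has the address $v+z'$ with $z'\in Z$, and the first field at $v+z'$ exceeds the first field at $v$ by exactly $R$, the second field at $v$ equals $\mathrm{Enc}(x_{z'})_v$.

*Proof of Lemma 4.* For (S1), let $(z,i)\in x$. Use the correct table for $(z,i,x_z)$ and its auxiliary string. All claims are true and (a) holds. In (b), the first fields differ by $\langle z',z\rangle$. By (1), the premise holds only if $z'=z$, and then the conclusion holds too.

For (S2), take a consistent set of at least $\eta M$ tests. By (a), its labels extend to a full input and auxiliary string that pass these tests. By Lemma 2, there is a triple $(z,i,y)$ with $y_i=1$ for which all but $\theta|\Lambda|$ of the records are correct.

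Split the set into two parts of at least $\eta M/3$ tests each. Call an address *good* if its record is correct and it is an address of some test in each part. At most a $3\theta$ fraction of the addresses are not good.

If $v$ and $v+z$ are both good, apply (b) to a test for $v$ from the first part and a test for $v+z$ from the second. This gives $\mathrm{Enc}(y)_v=\mathrm{Enc}(x_z)_v$. The two codewords therefore differ on at most a $6\theta+1/D<\delta_0$ fraction of the addresses. Hence $y=x_z$, and $\tau=(z,i)$ belongs to $x$.

Every good address supplies a claim that is true for $\tau$. Each position has at least $|\Lambda|/(2m)$ addresses, so at most $6\theta m\le\eta m$ positions have no good address. ∎

### 3.3 Stacking Selectors

Fix $\alpha\ge1$ and $0<\xi<1$, and let $t=\lceil4\alpha^2/\xi\rceil$ and $\eta=1/t^2$. For each $j\le\alpha$, take an $\eta$-selector with variable set $U_j$ and a universe of size $K_j$. Let $U_{\alpha+1}$ be any nonempty set. For an input $x$ as in Section 2.3, we define a system $\Phi_x$.

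**The fixed construction:** The variables are the tuples $(p,j,h,u)$, with site $p\in[t]^\alpha$, *layer* $j\in[\alpha+1]$, position $h\in\mathbb F_m$, and $u\in U_j$. A label consists of symbols $\sigma_1,\dots,\sigma_{j-1}\in\mathbb F_m$ and, if $j\le\alpha$, a selector label of $u$. There are two kinds of fixed links.

- **Layer links.** For $i<j$, the variables $(p,i,h',u')$ and $(p,j,h,u)$ are linked. If the selector label of the first claims $(h,\sigma)$, then the second must have $\sigma_i=\sigma$.
- **Site links.** If $p,p'$ differ exactly in coordinate $i$, and $j>i$, then $(p,j,h,u)$ and $(p',j,h,u)$ are linked. They must have the same $\sigma_i$.

**Adding the constraints corresponding to $x$:** For each $p$, $h$ and $j\le\alpha$, the variables $(p,j,h,\cdot)$ form a copy of the $j$-th selector, with the set $x^j_{p_j}$.

Only site links join different sites. The number of links across coordinate $i$ is
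$$O\Big(m\sum_{j>i}|U_j|\Big).\tag{2}$$

**Lemma 5.** *Let $N$ be large. If $x$ is all-yes, then $\Phi_x$ is satisfiable. If $x$ is all-no, and a consistent set contains a fraction $\nu_j$ of layer $j$, then $\sum_{j=1}^{\alpha+1}\nu_j\le1+\xi$.*

*Proof.* In the all-yes case, let $\tau_i$ be the common element of the $i$-th instance. Label every selector by (S1), and set $\sigma_i=F_{\tau_i}(h)$ in every variable with position $h$. All links are satisfied.

In the all-no case, let $\nu_j(p)$ be the fraction of layer $j$ at site $p$ that lies in the set. For $i\le\alpha$, call $p$ *$i$-active* if $\nu_i(p)\ge\eta$. Considering the first $i$ for which $p$ is $i$-active, if there is one, gives
$$\sum_j\nu_j(p)\le1+\alpha\eta+\sum_{i<j}\mathbf 1[p\text{ is }i\text{-active}]\,\nu_j(p).\tag{3}$$

Fix $i<j$, and fix all coordinates of $p$ except the $i$-th. This leaves $t$ sites. At each $i$-active one, the set contains at least an $\eta$ fraction of some copy of the $i$-th selector, so (S2) gives an element $\tau_p\in x^i_{p_i}$. These elements are distinct, because the sets $x^i_1,\dots,x^i_t$ are disjoint.

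Discard the positions that are exceptional in (S2) for one of these sites, and those where two of the fingerprints $F_{\tau_p}$ agree. This discards at most a $t\eta+o(1)$ fraction.

Let $h$ be a remaining position and $u\in U_j$. If $p$ is $i$-active and $(p,j,h,u)$ is in the set, a layer link forces its symbol $\sigma_i$ to be $F_{\tau_p}(h)$. These values are distinct, so the site links allow at most one such $p$.

The $(i,j)$ term of (3) therefore has average at most $1/t+t\eta+o(1)$. There are at most $\alpha^2$ terms, and so $\sum_j\nu_j\le1+3\alpha^2/t+o(1)\le1+\xi$. ∎

## 4 Super-Linear Lower Bounds for Coloring with a Fixed Palette

In this section we prove Theorem 1. The difficulty is that $\Phi_x$ has unboundedly many labels per variable, while the number of colors must remain constant.

A *palette labeling* of a system with $c$ colors gives every variable one label and one *palette*, a subset of $[c]$. For each color, the variables whose palettes contain it must form a consistent set. The labeling has *density* at least $\mu$ if every palette has at least $\mu c$ colors.

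**Claim 1.** *If $x$ is all-no, every palette labeling of $\Phi_x$ has density at most $(1+\xi)/(\alpha+1)$.*

*Proof.* At density $\mu$, the consistent set of a random color contains in expectation at least a $\mu$ fraction of each layer. Apply Lemma 5. ∎

### 4.1 Reducing the Number of Labels

We replace each variable by a block of tests. Each test either names the label of the variable from a short list, or helps to prove that the label is not on that list. In a dense palette labeling, these proofs cannot all succeed.

**Lemma 6.** *For every $\mu_0>0$ there is a constant $s$ with the following property. A system $\Phi$ with at most $L$ labels per variable, $L\ge2$, can be turned into a system $\Phi'$ with at most $s$ labels per variable, such that:*

1. *Each variable becomes a block of $L^{O(1)}$ variables that depends only on its label set. Distinct blocks are linked only if their variables were, in a way that depends only on that link.*
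2. *If $\Phi$ is satisfiable, so is $\Phi'$.*
3. *If $\Phi'$ has a palette labeling of density at least $\mu\ge\mu_0$, so does $\Phi$.*

*Proof.* Let $\zeta=\mu_0^2/2$ and $k=\lceil1/\zeta\rceil$. Consider a variable with label set $\Sigma$. Duplicating labels if necessary, assume $|\Sigma|>k$. Assign distinct codewords $E(a)$ of length $O(\log|\Sigma|)$ and relative distance at least $\delta_0$ to the labels $a\in\Sigma$.

For each $A\subseteq\Sigma$ with $|A|\le k$, take a circuit of size $L^{O(1)}$ that accepts exactly $\{E(a):a\notin A\}$. Apply Lemma 2 with parameters $\zeta$ and $\delta_0/5$, and call the resulting tests the *$A$-tests*. Let each of them read $O(1)$ further input bits, chosen by Lemma 1 with the same parameters. All sets $A$ share the input bits, and each has its own auxiliary string. The block consists of all these tests.

An $A$-test has two kinds of labels. An *unmarked* label is a passing assignment to the bits it reads. A *marked* label is an element of $A$. The total number is bounded by a constant $s$.

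Inside a block, two labels are incompatible exactly when both are unmarked and they disagree on a bit. Between the blocks of linked variables, two labels are incompatible exactly when both are marked and they were incompatible in $\Phi$. This gives item 1.

For item 2, suppose that a variable has label $a$. Give the marked label $a$ to all $A$-tests with $a\in A$. Label the other tests according to $E(a)$ and suitable auxiliary strings.

For item 3, it suffices to show that every block contains a marked label. We can then give the original variable that label and its palette.

Suppose that some block is entirely unmarked. A consistent set of its tests assigns values to some of the input bits. Say that the set *spells* $a$ if it assigns the value of $E(a)$ to more than a $1-\delta_0/2$ fraction of all input bits. A consistent set spells at most one label, and every consistent superset spells that label too. By Lemmas 1 and 2, a consistent set containing a $\zeta$ fraction of the $A$-tests spells a label outside $A$.

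Say that a color spells $a$ if the tests of the block that hold this color do. Let $A$ be the set of labels spelled by at least $\zeta c$ colors. Then $|A|\le k$.

Choose two colors independently at random. The expected fraction of $A$-tests holding both is at least $\mu^2\ge2\zeta$, so this fraction is at least $\zeta$ with probability at least $\zeta$. Hence some color $g$ has at least $\zeta c$ partners $g'$ for which this happens.

For each partner, the tests holding both colors spell a label outside $A$, and so both $g$ and $g'$ spell it. Since $g$ spells only one label, a single label outside $A$ is spelled by at least $\zeta c$ colors. This contradicts the definition of $A$. ∎

### 4.2 From Systems to Graphs

**The graph construction:** Given a system, replace each variable $w$, with label set $\Sigma_w$, by a *cloud* whose nodes are all functions $f:\Sigma_w\to[q]$. Two nodes $f,g$ of one cloud are adjacent if $f(a)\ne g(a)$ for all $a$. Nodes $f,g$ in the clouds of linked variables are adjacent if $f(a)\ne g(b)$ for all compatible pairs $(a,b)$.

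**Lemma 7.** *Fix $s$, $C$ and $0<\xi<1$, let $q$ be sufficiently large, and suppose that every variable has at most $s$ labels. If the system is satisfiable, the graph is $q$-colorable. A proper coloring of the graph with $c\le Cq$ colors yields a palette labeling with $c$ colors in which every palette has size at least $(1-\xi)q$.*

*Proof.* Given satisfying labels $a_w$, color each node $f$ in the cloud of $w$ by $f(a_w)$.

For the second statement, give each cloud the uniform probability measure. Call a color *heavy* in a cloud if its class $J$ there has measure greater than $s^2/q^2$. We claim that all members of such a class have the same value at some label $a$. We then say that the color *follows* $a$.

Fix $f\in J$. Every member of $J$ agrees with $f$ somewhere, so for some $a$ the set $J_a=\{g\in J:g(a)=f(a)\}$ has measure greater than $s/q^2$. If some $f'\in J$ had $f'(a)\ne f(a)$, every member of $J_a$ would agree with $f'$ at a label other than $a$. The measure of $J_a$ would then be at most $(s-1)/q^2$. This proves the claim.

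Next, some label is followed by at least $(1-\xi)q$ heavy colors. Otherwise, for each $a$, at least $\xi q$ values are taken at $a$ by no heavy class that follows $a$. The functions using only such values have measure at least $\xi^s$, and none has a heavy color. But the other colors cover measure at most $Cs^2/q<\xi^s$.

Give $w$ such a label $a_w$, and let its palette be the heavy colors that follow $a_w$. Suppose that linked variables $w,w'$ share a color although $(a_w,a_{w'})$ is incompatible. Choose $f$ and $g$ independently and uniformly from the classes of that color in the two clouds.

A compatible pair $(a,b)$ has $a\ne a_w$ or $b\ne a_{w'}$. In the first case, $f(a)$ takes any given value with probability less than $q^{-2}/(s^2q^{-2})=1/s^2$. The second case is symmetric. Thus $\Pr[f(a)=g(b)]<1/s^2$. By a union bound, some $f$ and $g$ are adjacent, although they have the same color. This is a contradiction. ∎

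**Proof of Theorem 1:** Choose $0<\xi<1$ such that
$$\frac{(1-\xi)^2}{\alpha+1-\varepsilon}>\frac{1+\xi}{\alpha+1}.\tag{4}$$
For $j\in[\alpha+1]$, let $e_j=(2^\alpha-2^{j-1})/(2^\alpha-1)$. These numbers decrease, and
$$e_1=1,\qquad e_{\alpha+1}=0,\qquad 2e_j-e_{j+1}=\gamma_\alpha.\tag{5}$$

Build $\Phi_x$ with $|U_{\alpha+1}|=1$, using Lemma 4 with $e=e_j$ for the $j$-th selector. Apply Lemma 6 with $\mu_0=1/(\alpha+1)$. Form the graph of Lemma 7 with $q-2$ in place of $q$ and with $C=2(\alpha+1)$. Choose $q_0$ so that this lemma applies and $q-2\ge(1-\xi)q$.

Each variable of $\Phi_x$ becomes $N^{o(1)}$ nodes, so there are $N^{1+o(1)}$ nodes in total. Take $N=n^{1-o(1)}$, add the hubs, and pad with leaves. This is a multi-cut family, with $K_i=N^{2e_i-o(1)}$ and, by (2), $b_i\le N^{e_{i+1}+o(1)}$.

On an all-yes input, the clouds are $(q-2)$-colorable. Two more colors suffice for the hubs and leaves.

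On an all-no input, a coloring with at most $(\alpha+1-\varepsilon)q$ colors would give, by Lemmas 7 and 6, a palette labeling of $\Phi_x$ whose density is at least the left side of (4). Claim 1 excludes this.

Run the coloring algorithm for its stated number of rounds, and accept if the result is a proper coloring with the allowed colors. Theorem 6 and (5) give the lower bound $n^{\gamma_\alpha-o(1)}$. ∎

## 5 Lower Bounds for Independent Set and Vertex Cover

**The graph construction:** Create a node for every pair consisting of a variable of $\Phi_x$ and one of its labels. Join distinct labels of the same variable, and join incompatible labels of linked variables. The independent sets are exactly the consistent sets. Add the hubs, and pad with a clique. This increases the independence number by $O(1)$.

**Proof of Theorem 4:** We make all layers the same size $X$, which tends to infinity. By Lemma 5, the independence number is at least $(\alpha+1)X$ on all-yes inputs and at most $(1+\xi)X+O(1)$ on all-no inputs. If $\rho<\alpha+1$ and $\xi$ is small enough, a $\rho$-approximation distinguishes the two.

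For $\rho<2$, take $\alpha=1$, the selector of Lemma 3, and $|U_2|=|U_1|$. The graph has $\tilde O(N)$ nodes and $K_1=\Theta(N^2)$. Site links occur only in layer $2$, which has polylogarithmically many nodes. Thus $b_1=\tilde O(1)$, and Theorem 6 gives $\tilde\Omega(n^2)$.

For general $\rho$, take $\alpha=\lceil\rho\rceil$. Use the selector of Lemma 4 with $e=1$ at every level, and let $|U_{\alpha+1}|=|U_1|$. Then $K_i=n^{2-o(1)}$ and $b_i\le n^{1+o(1)}$, so Theorem 6 gives $n^{1-o(1)}$. ∎

**Proof of Theorem 5:** Take $\alpha=1$, $\xi=1/2$, and the selector of Lemma 4 with $e=1$ and $N=n^{1-o(1)}$. Let $|U_2|=\lceil n^\beta\rceil$. The layers have sizes $X_1\ge X_2=tm\lceil n^\beta\rceil$.

On all-yes inputs, the independence number is at least $X_1+X_2$. On all-no inputs, a consistent set has size
$$\nu_1(X_1-X_2)+(\nu_1+\nu_2)X_2\le X_1+X_2/2.$$
The minimum vertex covers therefore differ in size by at least $X_2/2-O(1)>n^\beta$. Since $K_1=n^{2-o(1)}$ and $b_1\le n^{\beta+o(1)}$, Theorem 6 completes the proof. ∎

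## 6 Upper Bounds

### 6.1 Clustering with Few Crossing Edges

**Lemma 8.** *Let $R\subseteq V$ be known to all nodes, and let $T\ge n$. In $\tilde O(T)$ rounds, with high probability, $R$ can be partitioned into clusters such that:*

1. *at most $|R|^2/(2T)$ edges of $G[R]$ cross between clusters;*
2. *all nodes know the partition and the crossing edges;*
3. *each cluster $W$ has a leader that knows $G[W]$.*

We may assume that $R\ne\emptyset$ and $T\le n^2$. Put $\varphi=|R|/(4T\log n)$. A graph has *expansion $\psi$* if every set $S$ of at most half its nodes has $|\partial S|\ge\psi|S|$, where $\partial S$ is the set of edges leaving $S$.

**Claim 2.** *In $\tilde O(n)$ rounds, with high probability, all nodes can learn a partition of $R$ that satisfies item 1 and whose clusters induce graphs of expansion $\varphi/4$.*

*Proof.* For a partition $\mathcal P$, let $\Psi(\mathcal P)=\sum_{W\in\mathcal P}|W|\log|W|$. This lies between $0$ and $|R|\log n$. Splitting off a set $S$ containing at most half of a cluster decreases $\Psi$ by at least $|S|$.

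Let $\delta=1/(50\log n)$, $\varphi_i=(1-8\delta)^i\varphi$, and $\mathcal P_0=\{R\}$. In step $i$, let $G_i$ consist of the edges inside the clusters of $\mathcal P_i$. Compute a $(1\pm\delta)$-sparsifier $H_i$ of $G_i$ and broadcast it. All nodes then choose the same refinement $\mathcal P_{i+1}$ of $\mathcal P_i$ that minimizes
$$\mathrm{cut}_{H_i}(\mathcal P)+\varphi_i\Psi(\mathcal P).$$
Here $\mathrm{cut}$ is the total weight between clusters. It is half the sum of the cuts of the clusters, so the sparsifier preserves it within $1\pm\delta$.

Write $k_i=\mathrm{cut}_{G_i}(\mathcal P_{i+1})$ and $d_i=\Psi(\mathcal P_i)-\Psi(\mathcal P_{i+1})$. Comparing the minimizer with $\mathcal P_i$ and with $\mathcal P_{i+2}$ gives, respectively,
$$(1-\delta)k_i\le\varphi_id_i,\qquad \varphi_id_{i+1}\le2\delta k_i+(1+\delta)k_{i+1}.$$
Substituting the first inequality, for $i$ and $i+1$, into the second yields
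$$(1-\delta)d_{i+1}\le2\delta d_i+(1-7\delta)d_{i+1}.$$
Thus $d_{i+1}\le d_i/3$. A nonzero $d_i$ is at least $1$, so $d_i=0$ for some $i\le3\log n$, and we stop there.

At this point $\varphi_i\ge\varphi/2$, and $\mathcal P_i$ is itself a minimizer. Hence, inside any cluster, a set $S$ of at most half its nodes has $(1+\delta)|\partial S|\ge\varphi_i|S|$. This gives expansion $\varphi/4$. Finally,
$$\sum_ik_i\le2\varphi\sum_id_i\le2\varphi|R|\log n=\frac{|R|^2}{2T}.\qquad∎$$

**Claim 3.** *Suppose that $\Gamma=G[W]$ has $s$ nodes and expansion $\psi$, where $n^{-O(1)}\le\psi\le1$. Suppose also that its nodes know $W$ and share random bits. Then a node $z$ of maximum degree in $\Gamma$ can learn $\Gamma$, with high probability, in $O(s/\psi)$ rounds using only edges of $\Gamma$.*

*Proof.* Assume $s\ge2$, and let $\Delta$ be the degree of $z$. We start with an inequality from [7]. For $S\subseteq W\setminus\{z\}$ we have $\Delta\le|\partial S|+|W\setminus S|$, and so
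$$|S|\Delta\le s|\partial S|+|S|\,|W\setminus S|\le\frac{2s}{\psi}|\partial S|.\tag{6}$$

The *view* of a node consists of its neighbors in $\Gamma$ and all messages it has received. Let $f$ be a shared random function with values in $[n+1]$. In round $r$, node $u$ sends $f(r,u,v,\text{view of }u)$ to each neighbor $v$. After $T_0=\lceil Cs/\psi\rceil$ rounds, where $C$ is a large constant, $z$ outputs any graph on $W$ of maximum degree at most $\Delta$ that would have produced its view.

Fix such a candidate $\Gamma'\ne\Gamma$, and run the protocol on both graphs with the same $f$. Let $S_r$ be the set of nodes whose two views differ after round $r$. These sets form an increasing chain. The set $S_0$ consists of the nodes whose neighborhoods differ, and we write $d=|S_0|\ge1$. The node $z$ confuses the two graphs only if $z\notin S_{T_0}$.

Fix a possible chain that avoids $z$. In at least $T_0-s$ rounds we have $S_r=S_{r-1}$. In such a round, every edge of $\Gamma$ leaving $S_r$ also belongs to $\Gamma'$, because its outer endpoint is not in $S_0$. It must carry the same outgoing message in both executions, although the sender's views differ. Conditioned on the earlier rounds, these coincidences are independent, and each has probability $1/(n+1)$.

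By (6) and connectivity, each such round needs at least $\ell_d=\max\{1,\psi d\Delta/(2s)\}$ coincidences. There are at most $(T_0+2)^s=(n+1)^{O(s)}$ chains. A candidate is determined by $S_0$ and the neighborhoods of its nodes, so at most $(n+1)^{2d\Delta}$ candidates have a given $d$. The failure probability is therefore at most
$$\sum_{d=1}^s(n+1)^{\,2d\Delta+O(s)-(T_0-s)\ell_d}.$$
Since $2d\Delta\le4s\ell_d/\psi$, this is $n^{-\Omega(C)}$. ∎

**Proof of Lemma 8:** Apply Claim 2. Broadcast the crossing edges, of which there are at most $n$, and the degrees inside clusters. Then apply Claim 3 to all clusters in parallel. This takes $O(|R|/\varphi)=\tilde O(T)$ rounds.

We remove the shared randomness by Newman's argument [19]. There are at most $2^{n+n^2}$ pairs $(W,\Gamma)$. By Hoeffding's inequality, some list of polynomially many functions $f$ has an inverse-polynomial failure fraction on every pair with the required expansion. All nodes find the first such list by exhaustive search, and one node broadcasts a random index into it. ∎

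### 6.2 Graph Coloring

**Proof of Theorem 2:** Let $T=n^{\gamma_\alpha}$ and $R_1=V$. For $j=1,\dots,\alpha$, apply Lemma 8 to $R_j$, and let $R_{j+1}$ be the set of endpoints of the crossing edges. Then $|R_{j+1}|\le|R_j|^2/T$, so (5) gives $|R_j|\le n^{e_j}$. At level $\alpha$, the number of crossing edges is at most $n^{2e_\alpha}/(2T)=1/2$, so there are none.

Every leader colors its cluster optimally, and these colorings are broadcast. We show by downward induction that all nodes can compute a coloring of $G[R_j]$ with at most $(\alpha-j+1)(\chi-1)+1$ colors. For $j=\alpha$, use the cluster colorings.

For $j<\alpha$, take the coloring of $G[R_{j+1}]$ and erase one color class. Give all uncolored nodes of $R_j$ their level-$j$ cluster colors, from a fresh set of at most $\chi$ colors. No crossing edge has two freshly colored endpoints, since both would lie in the erased class. The coloring is therefore proper, and the bound on the number of colors grows by $\chi-1$.

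For the second statement, apply Lemma 8 once, with $R=V$ and $T=n$. All nodes compute the same optimal coloring of the graph of crossing edges. Each node outputs the pair consisting of this color and its cluster color. ∎

### 6.3 Maximum Independent Set

The algorithm compares two solutions. If the clusters contain many disjoint large independent sets, a random choice among them avoids most crossing edges. Otherwise, much of the optimum lies in a small set of nodes, on which Lemma 8 loses little.

**Proof of Theorem 3:** Apply Lemma 8 with $R=V$ and $T=n/\varepsilon$. There are at most $\varepsilon n/2$ crossing edges.

The leader of each cluster $W$ partitions it into sets $I_{W,1},I_{W,2},\dots$, each a maximum independent set among the nodes not yet used. Their sizes do not increase, and the sets are eventually empty. Broadcast the index of every node.

Let $S_r$ be the union of the first $r$ sets of all clusters. Choose the least $r$ with $r|S_r|\ge n$, and put $S=S_r$ and $a=|S|/r$. Then
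$$n\le r|S|\le4n.\tag{7}$$
The upper bound is immediate for $r=1$. For $r>1$, it follows from $r\le2(r-1)$, $|S_r|\le2|S_{r-1}|$, and the minimality of $r$.

*The first solution.* Choose one of the first $r$ sets in each cluster, independently and uniformly. Their union has expected size $a$. A crossing edge lies in the union with probability at most $1/r^2$. By (7), the expected number of such edges is at most $\varepsilon n/(2r^2)\le\varepsilon a/2$.

Deleting one endpoint of each shows that some choice gives an independent set $A$ with
$$|A|\ge(1-\varepsilon/2)a.$$
All nodes know the sets and the crossing edges, so they can find this choice locally.

*The second solution.* Apply Lemma 8 with $R=S$ and the same $T$. By (7), the number of crossing edges is at most $\varepsilon|S|^2/(2n)\le2\varepsilon a$. Take a maximum independent set in each new cluster, and delete one endpoint of every crossing edge inside their union. This gives an independent set $B$ with
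$$|B|\ge\mathrm{OPT}(G[S])-2\varepsilon a.$$

*The comparison.* An independent set that avoids $S$ has at most $|I_{W,r+1}|$ nodes in each original cluster $W$, and hence at most $a$ nodes in total. Therefore
$$\mathrm{OPT}(G)\le\mathrm{OPT}(G[S])+a\le|B|+\frac{1+2\varepsilon}{1-\varepsilon/2}|A|\le(2+5\varepsilon)\max\{|A|,|B|\}.$$
Output the larger set, and replace $\varepsilon$ by $\varepsilon/5$. The two applications of Lemma 8 take $\tilde O(n/\varepsilon)$ rounds. ∎

## 7 Discussion

Coloring and unweighted independent set are both near-quadratic when solved exactly, but approximation affects them differently. Coloring passes through infinitely many super-linear exponents, whereas independent set drops to near-linear time in one step.

Small palettes remain open. For $3$-colorable networks, Theorem 2 gives $5$ colors in $\tilde O(n^{4/3})$ rounds, $7$ colors in $\tilde O(n^{8/7})$ rounds, and $9$ colors in $\tilde O(n)$ rounds. Theorem 1 does not apply to $q=3$, and we do not know whether these bounds are tight. Even for large $q$, we locate each transition only to within $\varepsilon q$ colors.

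For independent set, the only constant ratio whose exponent we leave undetermined is $2$ itself. The two-level clustering in the proof of Theorem 2 allows both $G[R_2]$ and $G[V\setminus R_2]$ to be solved exactly, which gives ratio $2$ in $\tilde O(n^{4/3})$ rounds. Can this be reduced to $\tilde O(n)$?

## References

[1] A. Abboud, K. Censor-Hillel, S. Khoury, A. Paz. Smaller cuts, higher lower bounds. *ACM Trans. Algorithms*, 2021. arXiv:1901.01630.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li, R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.

[3] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

[4] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, A. Paz. Hardness of distributed optimization. *PODC*, 2019.

[5] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

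[6] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

[7] K. Censor-Hillel. A near-linear $(1+\epsilon)$-approximation for MVC in Congest. arXiv:2612.31242, 2026.

[8] A. Chakrabarti, S. Khot, X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*, 2003.

[9] X. Coiteux-Roy et al. No distributed quantum advantage for approximate graph coloring. *STOC*, 2024. arXiv:2307.09444.

[10] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[11] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. *SIAM J. Comput.*, 2009.

[12] Y. Efron, O. Grossman, S. Khoury. Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST. *PODC*, 2020. arXiv:2003.07427.

[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

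[14] U. Feige, J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 1998.

[15] A. Filtser, M. Kapralov, M. Makarov. Expander decomposition in dynamic streams. *ITCS*, 2023.

[16] O. Fischer, T. Gonen, R. Oshman. Superlinear lower bounds for distributed subgraph detection. arXiv:1711.06920, 2017.

[17] M. M. Halldórsson, X. Sun, M. Szegedy, C. Wang. Streaming and communication complexity of clique approximation. *ICALP*, 2012.

[18] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014. arXiv:1402.3851.

[19] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[20] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
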